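# Reshuffling Resampling Splits Limits Hyperparameter Optimization to a Two-Thirds Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimization can score all configurations on one train-validation split, or it can draw a new split for each. Nagler et al. (2024) showed that such reshuffling often improves generalization. They also observed that it tends to hurt under the log loss, and asked whether this can be repaired. We determine how well reshuffled holdout can perform on problems with a Lipschitz loss and a quadratic minimum. With $N$ validation points and $d$ hyperparameters, its minimax regret is of order $(d/N)^{2/3}$, even if the number and placement of the candidates are unrestricted. A fixed split attains $d/N$. The lower bound holds for the log loss and perfectly stable learners. For random search on smooth problems, we derive the limit law of the selected configuration and the exact constant of the barrier. Finally, we show that comparing configurations on their shared validation points restores a fast rate, for arbitrary learners and without further model fits.

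## 1 Introduction

Hyperparameter optimization (HPO) usually returns the hyperparameter configuration (HPC) with the smallest validation loss. Lévesque (2018) and Nagler et al. (2024) found that the result often generalizes better when each HPC receives its own random split. In the experiments of Nagler et al., this *reshuffled holdout* frequently matched five-fold cross-validation. They explain the effect with a regret bound in a Gaussian model of the loss surface, obtained by letting the sample size grow for a fixed set of candidates.

Two questions remain. First, the bound has no matching lower bound, so it does not tell us what a larger or better designed search could achieve. Second, reshuffling mostly did harm under the log loss on small samples. Nagler et al. connect this to a failure of their stability assumption and leave open whether a different implementation avoids it.

We study both questions on the actual validation losses, allowing the number $J$ of candidates to grow with the sample size. Our contributions are:

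1. We derive the limit law of random search with reshuffled holdout on smooth problems. The selected HPC scatters around the optimum and drifts toward HPCs with a larger loss variance. More candidates reduce the scatter and increase the drift. The best compromise has regret of order $N^{-2/3}$, with an explicit constant (Section 2.2).
2. We prove in finite samples that no candidate list of any size beats $(d/N)^{2/3}$ in the worst case, and that random search attains this rate (Section 2.3).
3. We give a selection rule that uses the same reshuffled fits and has a fast rate, and we show that its dependence on the validation fraction is necessary (Section 2.4).

Section 3 discusses limitations. Appendix A reviews earlier work, and Appendices B and C contain the proofs.

## 2 Theoretical Analysis

### 2.1 Problem Statement and Setup

Let $Z_1,\dots,Z_n$ be i.i.d. observations, and let the search space be the closed unit ball $\mathbb B\subset\mathbb R^d$. A *candidate list* $\lambda_1,\dots,\lambda_J\in\mathbb B$ may be random and may contain repetitions. It is independent of the data and the splits. In *random search*, the candidates are i.i.d. uniform on $\mathbb B$.

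Candidate $j$ is validated on an index set $I_j$ of size $N=\alpha n$ and trained on the remaining observations. *Fixed holdout* uses the same set for all $j$. *Reshuffled holdout* draws the $I_j$ independently and uniformly, and independently of the data.

Until Section 2.4, the learner with HPC $\lambda$ returns a prediction rule that does not depend on its training set. Such learners satisfy the stability conditions of Nagler et al. with zero error. Writing $\ell_\lambda(z)$ for the loss of this rule, we set

$$
\mu(\lambda)=\mathbb E\,\ell_\lambda(Z),\qquad \hat\mu_j=\frac1N\sum_{i\in I_j}\ell_{\lambda_j}(Z_i),\qquad \hat\jmath\in\arg\min_j\hat\mu_j .
$$

Ties are broken arbitrarily. The selected HPC is $\hat\lambda=\lambda_{\hat\jmath}$, and its regret is $\mathrm{Reg}=\mu(\hat\lambda)-\mu(\lambda^*)$, where $\lambda^*$ minimizes $\mu$ over $\mathbb B$.

### 2.2 How Reshuffling Moves the Selected Configuration

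We call a problem *smooth* if the following hold.

- The loss $\ell_\lambda(z)$ and its derivatives in $\lambda$ up to order three are uniformly bounded.
- The minimizer $\lambda^*$ is unique and interior, and $H=\nabla^2\mu(\lambda^*)$ is positive definite.
- The standard deviation $s=\mathrm{Var}[\ell_{\lambda^*}(Z)]^{1/2}$ is positive.

The gradient of the standard deviation of the loss at $\lambda^*$ is

$$
b=\mathrm{Cov}[\nabla\ell_{\lambda^*}(Z),\ell_{\lambda^*}(Z)]/s .
$$

Throughout this subsection, the problem is fixed and $N/n$ converges to a limit in $(0,1)$. Define

$$
\gamma^2=\frac1N-\frac1n,\qquad L=\log(Jn^{-d/4}),\qquad t=\gamma\sqrt{2L},\qquad w=\frac{s\gamma^2}{t}.
$$

**Theorem 2.1.** *Consider random search with reshuffled holdout on a smooth problem. If $L\to\infty$ and $L/n\to0$, then*

$$
\hat\lambda-\lambda^*=t\,\{H^{-1}b+o_P(1)\}+\sqrt w\,G_n,\qquad G_n\to\mathcal N(0,H^{-1})\ \text{in distribution}.
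$$

The two terms have simple interpretations.

- **Drift.** The luckiest splits lower the validation loss by about $t$ times the standard deviation of the loss. HPCs with a larger standard deviation profit more, which moves the winner by $tH^{-1}b$.
- **Scatter.** The luckiest splits differ from each other by amounts of order $w$. Differences in risk below this level are not resolved.

Since $tw=s\gamma^2$, no budget makes both terms small.

**Corollary 2.2.** *In the same setting, suppose that $\rho^2=b^\top H^{-1}b>0$. For every sequence of budgets with $\log J=o(n)$,*

$$
\liminf_{n\to\infty}\ \gamma^{-4/3}\,\mathbb E[\mathrm{Reg}]\ \ge\ \frac32\Big(\frac{ds\rho}{2}\Big)^{2/3}.
$$

*If also $\log J/\log n\to\infty$, then $\mathbb E[\mathrm{Reg}]\sim(\rho^2t^2+dw)/2$. In particular, the lower bound is attained when $\log J\sim\frac12\{ds/(2\rho^2\gamma)\}^{2/3}$.*

The condition $b\ne0$ holds in the most basic log loss problem. Let the rule with HPC $\lambda$ predict the label $Y\in\{0,1\}$ with logit $X^\top\lambda$. Suppose that $X$ is bounded, that $\mathbb E[XX^\top]$ is nonsingular, and that the model is correct at an interior point $\lambda^*\neq0$. For $d=1$, this is temperature scaling. With $q=\Pr(Y=1\mid X)$,

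$$
\nabla\ell_{\lambda^*}=(q-Y)X,\qquad \ell_{\lambda^*}-\mathbb E[\ell_{\lambda^*}\mid X]=(q-Y)X^\top\lambda^* .
$$

Hence $sb=H\lambda^*$, and $\hat\lambda$ is centered at $(1+t/s)\lambda^*$ to first order. Reshuffling multiplies all logits by a factor greater than one, so the selected model is systematically overconfident.

The regret bound of Nagler et al. does not cover this effect. For the covariance kernel $K$ of the noise, it assumes $|K(\lambda,\lambda)-K(\lambda,\lambda')|\le\kappa K(\lambda,\lambda)\|\lambda-\lambda'\|^2$. Exchanging $\lambda$ and $\lambda'$ shows that the variance $K(\lambda,\lambda)$ has zero gradient everywhere, so that $b=0$.

### 2.3 How Far Any Search Design Can Go

A carefully designed list might offset the drift, for example by repeating some candidates more often than others. We show that this does not improve the worst case. Let $\mathcal P_A$ be the class of problems in which $0\le\ell_\lambda(z)\le A$, the map $\lambda\mapsto\ell_\lambda(z)$ is $A$-Lipschitz, and

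$$
A^{-1}\|\lambda-\lambda^*\|^2\le\mu(\lambda)-\mu(\lambda^*)\le A\|\lambda-\lambda^*\|^2\qquad\text{for all }\lambda\in\mathbb B .
$$

Put $J_0=(4N/d)^{2d}$. We can now state the main result.

**Theorem 2.3.** *There are universal constants $c>0$ and $N_0$ such that the following holds whenever $N\ge\max\{d,N_0\}$.*

*(i) Let $N\le n/2$. For every $J$ and every distribution of a list of $J$ candidates, there is a log loss problem in $\mathcal P_{50}$ on which reshuffled holdout has*

$$
\mathbb E[\mathrm{Reg}]\ge c\left\{\Big(\frac dN\Big)^{2/3}+\frac{d}{\sqrt{N(d+\log J)}}\right\}.
$$

*(ii) On every problem in $\mathcal P_A$, random search with $J\ge J_0$ and reshuffled holdout has*

$$
\mathbb E[\mathrm{Reg}^2]^{1/2}\le C_A\left\{\frac{d}{\sqrt{N\log J}}+\frac{\log J}{N}\right\},
$$

*where $C_A$ depends only on $A$. The same search with fixed holdout has $\mathbb E[\mathrm{Reg}]\le C_A\,d/N$.*

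Let $J^*=\lceil\exp(4d^{2/3}N^{1/3})\rceil$, which is at least $J_0$, and apply part (ii) with $\min\{J,J^*\}$ candidates. For $A\ge50$, $N\le n/2$ and $J\ge J_0$, the two parts then match:

$$
\inf_{\text{lists of size}\,\le J}\ \sup_{\mathcal P_A}\ \mathbb E[\mathrm{Reg}]\ \asymp\ \Big(\frac dN\Big)^{2/3}+\frac{d}{\sqrt{N\log J}} .
$$

We make three observations.

- With an unlimited budget, reshuffling loses a factor of order $(N/d)^{1/3}$ against a fixed split.
- With $d$ fixed and a polynomial budget $J\ge J_0$, the minimax regret is of order $(N\log N)^{-1/2}$. A fixed split already attains $1/N$ with this budget.
- At noise level $N^{-1/2}$, the bound of Nagler et al. contains a term of order $\sqrt{d\log J/N}$. On $\mathcal P_A$, part (ii) improves on this order without a Gaussian approximation, and part (i) shows how far such improvements can go.

### 2.4 How Pairing Restores the Fast Rate

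Two reshuffled validation sets share about $\alpha N$ observations, and neither model was trained on these. Averaging each model's losses separately discards this pairing.

We now allow arbitrary learners, which may be unstable or randomized. Let $h_j$ be the model trained outside $I_j$. Define

$$
W_{jl}=\frac1{|I_j\cap I_l|}\sum_{i\in I_j\cap I_l}\{\ell(Z_i,h_j)-\ell(Z_i,h_l)\},\qquad \tilde\jmath\in\arg\min_j\max_lW_{jl},
$$

with $W_{jl}=0$ if the intersection is empty. The rule selects the candidate whose worst defeat is smallest. It needs no additional fit and has no tuning parameter. Under a fixed split, it reduces to the usual rule.

For a reference rule $h^*$, let $\mathcal E(h)=\mathbb E[\ell(Z,h)-\ell(Z,h^*)]$. Assume that every model $h$ that the learners can return satisfies

$$
|\ell(z,h)-\ell(z,h^*)|\le B,\qquad \mathbb E[\{\ell(Z,h)-\ell(Z,h^*)\}^2]\le B\,\mathcal E(h).\tag{1}
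$$

This holds on $\mathcal P_A$ with $B=A^3$. It also holds for the log loss when $h^*$ is the true conditional distribution and all class probabilities, true and predicted, are at least $p$. In that case one can take $B=2+\log(1/p)$, by applying $e^{-x}-1+x\ge x^2/(2+|x|)$ to the log-likelihood ratio.

**Theorem 2.4.** *There are universal constants $C,c>0$ such that the following holds for reshuffled holdout.*

*(i) Under (1), for all $J\ge2$ and $0<\epsilon\le1$,*

$$
\mathbb E[\mathcal E(h_{\tilde\jmath})]\le(1+\epsilon)\,\mathbb E\big[\min_j\mathcal E(h_j)\big]+\frac{CB\log J}{\epsilon\,\alpha N}.
$$

*(ii) Let $J=2$ and $N\ge\alpha^{-3}$. Consider any selection rule that sees the index sets and, for each $j$, the labels and the predictions of $h_j$ on $I_j$. There is a log loss problem, with all class probabilities in $[1/4,3/4]$ and one candidate equal to $h^*$, on which the rule has expected excess risk at least $c/(\alpha N)$.*

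This gives a positive answer, at the level of rates, to the question of Nagler et al. On $\mathcal P_A$, random search with $J=\lceil J_0\rceil$ and paired selection has regret $O(d\log(4N/d)/(\alpha N))$. The barrier in Theorem 2.3 is therefore caused by the selection rule. By part (ii), the extra factor $1/\alpha$ relative to a fixed split cannot be removed in general.

## 3 Discussion

Reshuffled holdout can be worse than a fixed split by a power of the sample size, even for bounded losses and perfectly stable learners. This is compatible with the gains reported by Nagler et al., whose analysis favors reshuffling on flat and weakly correlated loss surfaces. Our results concern Lipschitz losses with a pronounced minimum, where pairing is valuable.

**Limitations.** We ran no experiments and do not claim that our mechanism is the only cause of the reported log loss results. Theorem 2.1 and the upper bounds in Theorem 2.3 are proved for rules that do not depend on the training set. The lower bound extends to every larger class of problems. Candidate lists are non-adaptive, so Bayesian optimization is not covered. Theorem 2.4 concerns the selected model before retraining, and we have not shown that paired selection keeps the benefits of reshuffling on rough surfaces.

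**Relation to Overtuning.** Schneider et al. (2025) study *overtuning*, in which a longer search produces a worse incumbent. Corollary 2.2 shows that reshuffling creates its own form of it. Once $\log J$ exceeds the optimal value of order $N^{1/3}$, the asymptotic regret increases with the budget. For a fixed split on the same problem, the regret stays of order at most $1/N$ for all $J\ge J_0$.

**Outlook.** Accuracy is not Lipschitz in the hyperparameters, and ROC AUC is not an average of pointwise losses. Sharp rates for these metrics would complete the comparison. It would also be useful to fit surrogate models to the paired differences $W_{jl}$.

## A Extended Related Work

Later studies of reshuffling include Schneider et al. (2025) and Buturovic (2026), both empirical. We are not aware of an earlier minimax rate for reshuffled holdout.

The closest theory is that of Chia and Glynn (2013). They derive rates and limit laws for random search with independent simulations at each point, trading the number of points against the number of replications. Theorem 2.1 shares their extreme value viewpoint. In our setting, all evaluations reuse one sample, and the question is what remains impossible when evaluations are free. Theorem 2.3 also covers arbitrary candidate lists.

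It is known that selecting an extreme score favors high variance. Gui et al. (2026, Proposition 3.4) show this for best-of-$N$ selection with Gaussian noise. Lichtendahl and Winkler (2007) show that competition rewards extreme probability forecasts. In online learning, van Erven et al. (2014) subsample each expert's losses independently and binarize non-binary losses to obtain their guarantees. The Poisson argument in Appendix C.1 is the continuous Gumbel-max construction (Maddison et al., 2014).

Lemmas B.1 and B.2 adapt the reflection argument of Keller and Klein (2019, Lemma 1.13) and the local tail bound of Devroye and Lugosi (2008) to sampling without replacement. The $d/N$ rate for a fixed split is classical (van der Vaart, 1998, Section 5.8). Theorem 2.4 applies selection by pairwise tests (Birgé, 2006) and the standard holdout analysis (Massart, 2007) to overlapping validation sets. Saad and Blanchard (2021) show, in a related model, that observing two predictors on the same point permits fast rates.

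## B Tails of a Random Subset Mean

Fix numbers $a_1,\dots,a_n$ with mean $\bar a$ in an interval of length $A$. For a uniform $N$-subset $I$, put

$$
\xi=\frac1N\sum_{i\in I}a_i-\bar a,\qquad F(x)=\Pr(\xi>x),\qquad \iota=A/N .
$$

Chernoff-type bounds for sampling with replacement also hold without replacement (Hoeffding, 1963, Theorem 4). In particular, $\Pr(\pm\xi\ge x)\le e^{-2Nx^2/A^2}$ for $x\ge0$.

**Lemma B.1.** *For $x\le x'$ and $h\ge0$, we have $F(x)F(x'+h+\iota)\le F(x')F(x+h)$.*

*Proof.* Let $I,I'$ be independent subsets with deviations $\xi,\xi'$. Match $I\setminus I'$ with $I'\setminus I$ uniformly at random, and condition on $I\cap I'$ and the unordered pairs. Each pair is then allocated by an independent fair coin. Thus $\xi=m+S$ and $\xi'=m-S$, where $m$ is fixed and $S$ is a sum of independent symmetric steps of size at most $\iota/2$. We compare

$$
E_1=\{\xi>x'+h+\iota,\ \xi'>x\},\qquad E_2=\{\xi>x',\ \xi'>x+h\}.
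$$

On $E_1\setminus E_2$ we have $\xi'\le x+h$, so $S>(x'-x)/2$. Let $T\ge0$ be the first time at which the partial sum $S_T$ is at least $(x'-x)/2$. Then $2S_T\in[x'-x,\ x'-x+\iota]$.

Reversing all steps after $T$ is a measure-preserving injection. It maps $(\xi,\xi')$ to $(\xi'+2S_T,\ \xi-2S_T)$. The first coordinate lies in $(x',x'+h+\iota]$ and the second exceeds $x+h$. The image therefore lies in $E_2\setminus E_1$, and $\Pr(E_1)\le\Pr(E_2)$. ∎

**Lemma B.2.** *If $2\le k\le N$ and $F(x)\le e^{-k}$, then for all $y\ge0$,*

$$
F(x+y)\le F(x)\exp\{1-y\sqrt{Nk}/(9A)\}.
$$

*Proof.* Let $m=\lfloor k/2\rfloor$. Take equally spaced points from $x_0=-A/\sqrt N$ to $x_m=A\sqrt{k/N}$. Their spacing is $h\le8A/\sqrt{Nk}$. Hoeffding's inequality gives $F(x_0)>e^{-1}$ and $F(x_m)\le e^{-m-1}$. Hence there is a first $i<m$ with $F(x_i+h)\le F(x_i)/e$.

For this index, $F(x_i)>e^{-m}>F(x)$, so $x_i<x$. Lemma B.1 gives $F(x'+h+\iota)\le F(x')/e$ for all $x'\ge x$. Iterate, using $h+\iota\le9A/\sqrt{Nk}$. ∎

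**Lemma B.3.** *Let $a_i=-f(Z_i)$ for a bounded function $f$ with $s_f^2=\mathrm{Var}f(Z)>0$, and let $N/n$ converge in $(0,1)$. For almost every data sequence, the following holds for all $x_n\to0$ with $x_n/\gamma\to\infty$. With $\beta=x_n/(s_f^2\gamma^2)$,*

$$
-\log F(x_n)\sim\beta x_n/2,\qquad F(x_n+y/\beta)/F(x_n)\to e^{-y}\quad\text{for every }y\in\mathbb R .
$$

*Proof.* Let $\sigma^2$ be the variance of the population $(a_i)$, let $\beta_3$ be its standardized third absolute moment, and put $\omega^2=N(1-N/n)$. Theorem 1.1 of Hu et al. (2007) states that, for a universal $C$,

$$
\Big|\log\frac{\Pr(\xi\ge z\sigma\gamma)}{1-\Phi(z)}\Big|\le\frac{C(1+z)^3\beta_3}{\omega}\qquad\text{for }0\le z\le\frac{\omega\sigma}{C\max_i|a_i-\bar a|}.
$$

Almost surely $\sigma\to s_f$. For $1\ll z\ll\sqrt n$, the right-hand side is $o(z^2)$. This proves the first claim, since strict and weak tails can be compared by replacing $x_n$ with $(1+\epsilon)x_n$.

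Let $\phi=-\log F$, fix $y>0$, and put $h=y/\beta$. Then $\iota=o(h)$ and $h=o(x_n)$. By Lemma B.1, the increment $\phi(x_n+h)-\phi(x_n)$ is at least every increment over an interval of length $h-\iota$ starting to the left of $x_n$. It is at most every increment over an interval of length $h+\iota$ starting to the right of $x_n$.

Sum these comparisons over $\lfloor\epsilon x_n/h\rfloor$ adjacent intervals on either side, and apply the first claim at the endpoints. All limit points of $\phi(x_n+h)-\phi(x_n)$ lie between $y(1-\epsilon/2)$ and $y(1+\epsilon/2)$. Let $\epsilon\to0$. The case $y<0$ follows by applying this to the sequence $x_n+y/\beta\sim x_n$ and using monotonicity. ∎

**Lemma B.4.** *Let $a_i\in\{0,1\}$, $\bar a\in[1/8,7/8]$ and $N\le n/2$. Write $\bar F(x)=\Pr(\xi\ge x)$. If $1/N\le x_0\le1/300$, $0\le y\le x_0$ and $x\le x_0$, then*

$$
\bar F(x)\le\big(1+e^{192x_0(Ny+1)}\big)\bar F(x+y).
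$$

*Proof.* The number of ones in $I$ has a hypergeometric mass function $\pi$, with

$$
\frac{\pi(k+1)}{\pi(k)}=\frac{(n\bar a-k)(N-k)}{(k+1)(n-n\bar a-N+k+1)} .
$$

This ratio decreases in $k$. Put $z=3x_0$. Evaluating the ratio at $k=N(\bar a+z)$ and using $n-N\ge N$ shows that, for all smaller $k$ in the support, it is at least

$$
\{(1-8z)/(1+16z)\}^2\ge e^{-64z}.
$$

Shifting the count by $\lceil Ny\rceil$ therefore gives $\Pr(x\le\xi\le2x_0)\le e^{192x_0(Ny+1)}\bar F(x+y)$. Finally, $\Pr(\xi>2x_0)\le\bar F(x+y)$. ∎

## C Proofs of the Main Results

Write $P_n$ for the average over all observations and $P_j$ for the average over $I_j$. Put $\ell_*=\ell_{\lambda^*}$, $u_j=\lambda_j-\lambda^*$ and $\delta_j=(P_n-P_j)\ell_*$. Then

$$
\hat\mu_j=P_n\ell_*-\delta_j+P_j(\ell_{\lambda_j}-\ell_*).\tag{2}
$$

Given the data, the $\delta_j$ are i.i.d. and independent of the candidates. Except in Appendix C.2, $F$ denotes their conditional tail function.

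### C.1 Proof of Theorem 2.1

Let $Q(u)=u^\top Hu/2$ and $u^\circ=tH^{-1}b$. Note that $t\to0$, $w=o(t)$ and $n^{-1/2}=o(t)$.

**The limiting point process.** Put $k_n=Jw^{d/2}/\mathrm{vol}(\mathbb B)$, so that $\log k_n\sim L$, and let $x_n=\inf\{x:F(x)\le1/k_n\}$. For almost every data sequence, Lemma B.3 gives $x_n\sim st$ and $k_nF(x_n+yw)\to e^{-y}$. Lemma B.2 with $k=L/2$ gives

$$
k_nF(x_n+yw)\le Ce^{-cy}\qquad\text{for }y\ge0.\tag{3}
$$

Define $U_j=(u_j-u^\circ)/\sqrt w$ and $V_j=(\delta_j-x_n)/w$. Given the data, these pairs are i.i.d. For bounded measurable $E$,

$$
J\Pr(U_1\in E,\ V_1>y\mid\text{data})\to\mathrm{vol}(E)\,e^{-y}.
$$

The points $(U_j,V_j)$ therefore converge to a Poisson process with intensity $du\,e^{-v}dv$.

Fix $y$ and let $R$ be large. By (3), the expected number of points with $\|U_j\|>R$ and $V_j-Q(U_j)/2>y$ is at most $C\int_{\|u\|>R}e^{-c(y+Q(u)/2)}du$. This tends to zero as $R\to\infty$. Distant points are thus negligible, and

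$$
\max_j\{V_j-Q(U_j)/2\}=O_P(1).\tag{4}
$$

In the limit, the points $(U,V-Q(U))$ have the product intensity $e^{-Q(u)}du\,e^{-v}dv$. Their highest point is almost surely unique, and its location is $\mathcal N(0,H^{-1})$.

Let $j_1$ maximize $V_j-Q(U_j)$, and set $G_n=U_{j_1}$. It follows that $G_n\to\mathcal N(0,H^{-1})$ and $V_{j_1}=O_P(1)$. Moreover, the gap between the two largest values of $V_j-Q(U_j)$ is bounded away from zero in probability.

**Localization.** Let $\mathcal S=\{j:\|u_j\|\le C_1\sqrt t\}$, for a constant $C_1$ chosen below. Its expected size is at most $e^{L(1+o(1))}$. By Lemma B.3 and a union bound, every fixed bounded $f$ with standard deviation $s_f$ satisfies

$$
\max_{j\in\mathcal S}(P_n-P_j)f\le\{s_f+o_P(1)\}\,t.\tag{5}
$$

Apply this to the entries of $\pm\nabla\ell_*$ and $\pm\nabla^2\ell_*$, and note that $P_n\nabla\ell_*=O_P(n^{-1/2})$. Taylor's theorem gives, uniformly on $\mathcal S$,

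$$
\hat\mu_j-P_n\ell_*=-\delta_j+u_j^\top P_j\nabla\ell_*+\{1+o_P(1)\}Q(u_j),\qquad P_j\nabla\ell_*=O_P(t).\tag{6}
$$

We have $\|u_{j_1}\|=o_P(\sqrt t)$ and $\delta_{j_1}=st+o_P(t)$. Hence $\hat\mu_{j_1}=\mu(\lambda^*)-st+o_P(t)$, and the winner has $\hat\mu_{\hat\jmath}\le\mu(\lambda^*)$ with probability tending to one.

Smoothness and compactness give $\mu(\lambda)-\mu(\lambda^*)\ge c\|\lambda-\lambda^*\|^2$ on $\mathbb B$. Unconditionally on the data, $\hat\mu_j$ is an average of $N$ i.i.d. terms given $\lambda_j$. By Hoeffding's inequality, the expected number of $j\notin\mathcal S$ with $\hat\mu_j\le\mu(\lambda^*)$ is at most

$$
CJ\int_{\|u\|>C_1\sqrt t}e^{-c'n\|u\|^4}du\le C'\exp\{L-c'C_1^4nt^2/2\}.
$$

Since $nt^2\asymp L$, this tends to zero for large $C_1$. Thus $\hat\jmath\in\mathcal S$ with probability tending to one.

The last two terms of the expansion (6) sum to at least $-O_P(t^2)$. Comparing $\hat\jmath$ with $j_1$ and applying (5) to $\ell_*$ gives $\delta_{\hat\jmath}=st+o_P(t)$.

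**The gradient on a winning split.** Let $j\in\{j_1,\hat\jmath\}$, and let $g$ be a coordinate of $\nabla\ell_*-b\,\ell_*/s$. It is uncorrelated with $\ell_*$. Applying (5) to $\ell_*\pm\epsilon g$ gives

$$
\delta_j\pm\epsilon(P_n-P_j)g\le\{s+C\epsilon^2+o_P(1)\}\,t .
$$

Since $\delta_j=st+o_P(t)$ and $\epsilon$ is arbitrary, $(P_n-P_j)g=o_P(t)$. Consequently,

$$
P_j\nabla\ell_*=-tb+o_P(t).
$$

**Comparing the two winners.** Substitute this into (6) and complete the square. For $j\in\{j_1,\hat\jmath\}$,

$$
\hat\mu_j=P_n\ell_*-x_n-Q(u^\circ)-w\{V_j-Q(U_j)\}+o_P(t^2+w\|U_j\|^2).
$$

The inequality $\hat\mu_{\hat\jmath}\le\hat\mu_{j_1}$ now yields

$$
V_{\hat\jmath}-Q(U_{\hat\jmath})\ge V_{j_1}-Q(U_{j_1})-o_P\big(1+t^2/w+\|U_{\hat\jmath}\|^2\big).\tag{7}
$$

Together with (4), this gives $\|U_{\hat\jmath}\|^2=O_P(1)+o_P(t^2/w)$.

Along subsequences with $t^2/w\to\infty$, we obtain $\sqrt w(U_{\hat\jmath}-G_n)=o_P(t)$. Along subsequences with $t^2/w$ bounded, the error in (7) is $o_P(1)$, so $\hat\jmath=j_1$ with probability tending to one. In both cases, $u_{\hat\jmath}=u^\circ+\sqrt wG_n+o_P(t)$. ∎

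### C.2 Proof of Theorem 2.3(i)

**The problems.** Let $Y$ be Bernoulli with mean $3/4$. The rule with HPC $\lambda$ predicts with logit $\eta=\log3+\|\lambda-\lambda^*\|$. Its log loss is $\Psi(\eta)-Y\eta$, where $\Psi(\eta)=\log(1+e^\eta)$. This loss is 1-Lipschitz in $\lambda$ and lies in $[0,4]$. On $[\log3,\log3+2]$ we have $1/25\le\Psi''\le3/16$, so

$$
\tfrac1{50}\|\lambda-\lambda^*\|^2\le\mu(\lambda)-\mu(\lambda^*)\le\tfrac3{32}\|\lambda-\lambda^*\|^2 .
$$

Every choice of $\lambda^*\in\mathbb B$ thus gives a problem in $\mathcal P_{50}$.

Let $\bar Y=P_nY$, $\xi_j=P_jY-\bar Y$ and $\theta=\bar Y-3/4$. Then

$$
\hat\mu_j=\mu(\lambda_j)-(\xi_j+\theta)(\log3+\|u_j\|).\tag{8}
$$

We condition on labels with $\bar Y\in[3/4,7/8]$. This event has probability at least $1/3$ when $N_0$ is large, and on it $\theta\ge0$.

We will choose $x_0,y_0$ such that

$$
1/N\le x_0\le1/300,\qquad 0<y_0\le x_0,\qquad Nx_0y_0\le d/300.\tag{9}
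$$

Put $r=\sqrt{y_0/500}$, so that $36r\le1$.

**A sparsely covered optimum.** Choose a maximal $3r$-separated set of centers in the ball of radius $36r$ around the origin. It has $m\ge12^d$ elements. Draw $\lambda^*$ uniformly from these centers.

Let $\mathcal J_0$ index the candidates within distance $r$ of $\lambda^*$, and let $\mathcal J_1$ index those within distance $r$ of another center. For $j\in\mathcal J_1$,

$$
2r\le\|u_j\|\le73r,\qquad \mu(\lambda_j)-\mu(\lambda^*)<500r^2=y_0 .
$$

For any list, at least half of the $m$ disjoint balls contain at most twice the average number of candidates. Hence, with probability at least $1/2$,

$$
|\mathcal J_1|\ge(m/2-1)|\mathcal J_0|\ge5^d|\mathcal J_0| .
$$

Condition on a list and a center for which this holds. We show that $\hat\jmath\notin\mathcal J_0$ with probability bounded away from zero. We may assume that $\mathcal J_0$ is nonempty.

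**When a distant candidate wins.** Let $M_0$ and $M_1$ be the maxima of $\xi_j$ over $\mathcal J_0$ and $\mathcal J_1$. Suppose that $M_1\ge\max\{M_0,0\}$. By (8), every $i\in\mathcal J_0$ has

$$
\hat\mu_i-\mu(\lambda^*)\ge-(M_0+\theta)\log3-(M_1+\theta)r .
$$

The index $j\in\mathcal J_1$ attaining $M_1$ has

$$
\hat\mu_j-\mu(\lambda^*)<y_0-(M_1+\theta)(\log3+2r).
$$

Therefore $\hat\jmath\notin\mathcal J_0$ whenever

$$
M_1\ge\max\{M_0,0\}\quad\text{and}\quad(M_1-M_0)+rM_1\ge y_0.\tag{10}
$$

**The probability of this event.** Let $\bar F$ be as in Lemma B.4. By (9) and that lemma, $\bar F(x+y_0)\ge5^{-d}\bar F(x)$ for $x\le x_0$, because $1+2^{d+1}\le5^d$.

Also $\bar F(0)\ge c_1$ for a universal $c_1\in(0,1]$. Indeed, Chebyshev's inequality gives $\bar F(-N^{-1/2})\ge3/4$, and Lemma B.4 applies with both of its parameters $x_0,y$ equal to $N^{-1/2}$.

Define $T(x)=\max\{x+y_0,0\}$ for $x\le x_0$, and $T(x)=x$ otherwise. Then $\bar F(T(x))\ge c_15^{-d}\bar F(x)$ for all $x$.

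Since $\Pr(\bar F(\xi_1)<q)\le q$, a union bound gives $\bar F(M_0)\ge1/(2|\mathcal J_0|)$ with probability at least $1/2$. The splits in $\mathcal J_1$ are independent of $M_0$, so

$$
\Pr\{M_1\ge T(M_0)\}\ge\tfrac12(1-e^{-c_1/2})=:c_2.\tag{11}
$$

On this event, (10) holds if $M_0\le x_0$. It also holds if $M_0>x_0\ge500r$.

**Choosing the scales.** First take $r=c_3(d/N)^{1/3}$, $x_0=500r$ and $y_0=500r^2$. Condition (9) holds for a small universal $c_3$ and large $N_0$. By (11), $\hat\jmath\notin\mathcal J_0$ with probability at least $c_2$, and then $\mathrm{Reg}\ge r^2/50$. Averaging over the labels, the list and the center shows that some center has expected regret at least $c(d/N)^{2/3}$.

Next take $x_0=C_2\sqrt{(d+\log J)/N}$ and $y_0=d/(300Nx_0)$, for a large universal $C_2\ge1$. If $x_0>1/300$, the second term in the theorem is $O(d/N)$ and is dominated by the first. Otherwise (9) holds, and

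$$
\Pr(M_0>x_0)\le Je^{-2Nx_0^2}\le c_2/2 .
$$

Thus (10) holds with probability at least $c_2/2$, and some center has expected regret at least $cy_0$. The larger of the two bounds proves the claim. ∎

### C.3 Proof of Theorem 2.3(ii)

Constants in this subsection depend only on $A$. The assumption $J\ge J_0$ implies $\log J\ge\max\{d,8\}$ and $J\ge N^2$. Put

$$
r^2=\frac d{\sqrt{N\log J}}+\frac{\log J}N\ \ge\ \frac dN .
$$

For the first claim we may assume $r\le1$, and hence $\log J\le N$.

**Candidates near the optimum.** Let $\mathcal G=\{j:\|u_j\|\le r\}$ and $M=\max_{j\in\mathcal G}\delta_j$. Each candidate belongs to $\mathcal G$ with probability

$$
p\ge(r/2)^d\ge(d/4N)^{d/2}\ge J^{-1/4}.
$$

Thus $|\mathcal G|\ge Jp/2$ except with probability $e^{-J^{3/4}/8}$. Condition on the data and on a list with this property. Since $\Pr(F(\delta_1)\le q)\ge q$, and by exchangeability,

$$
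\Pr\{F(M)>J^{-1/4}\}\le e^{-\sqrt J/2},\qquad \mathbb E[F(M)]\le1/|\mathcal G| .
$$

For $j\notin\mathcal G$, the variable $\delta_j$ is conditionally independent of $M$. Lemma B.2 with $k=(\log J)/4$ therefore gives

$$
\Pr\Big\{\delta_j>M+\frac{\|u_j\|^2}{4A},\ F(M)\le J^{-1/4}\Big\}\le\frac{2e}{Jp}\exp\{-c\,d\|u_j\|^2/r^2\}.\tag{12}
$$

**Candidates far from the optimum.** Apply Hoeffding's inequality unconditionally on the data. Except with probability $2/J$, all $j$ satisfy

$$
\big|P_j(\ell_{\lambda_j}-\ell_*)-\{\mu(\lambda_j)-\mu(\lambda^*)\}\big|\le2A\|u_j\|\,r .
$$

On this event, the last term of (2) is at most $3Ar^2$ on $\mathcal G$. It is at least $\|u_j\|^2/(4A)+4Ar^2$ if $\|u_j\|\ge y_1r$, for a large constant $y_1$. Such a candidate can only win if $\delta_j>M+\|u_j\|^2/(4A)$.

Sum (12) over $j$ and average over the list. The density of $\|u_j\|$ at $z$ is at most $d\,z^{d-1}$. For $y\ge y_1$, after enlarging $y_1$ if necessary,

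$$
\Pr(\|u_{\hat\jmath}\|>yr)\le\frac CJ+2e\,2^d\int_y^\infty d\,z^{d-1}e^{-cdz^2}dz\le\frac CJ+Ce^{-cy^2/2}.
$$

Since $\|u_{\hat\jmath}\|\le2$, integration gives $\mathbb E[\mathrm{Reg}^2]\le C(r^4+1/J)\le C'r^4$.

**The fixed split.** The centered validation average of $\ell_\lambda-\ell_*$ has sub-Gaussian increments at scale $A\|\lambda-\lambda'\|/\sqrt N$. By Dudley's entropy bound, its absolute supremum over $\|\lambda-\lambda^*\|\le R$ is at most $CR\sqrt{(d+y)/N}$, with probability at least $1-2e^{-y}$.

Apply this at the radii $R=2^i\sqrt{(d+y)/N}$, $i\ge0$, with $y+i$ in place of $y$. Quadratic growth then gives, with probability at least $1-4e^{-y}$,

$$
\|u_{\hat\jmath}\|^2\le C\{(d+y)/N+\min_j\|u_j\|^2\}.
$$

Finally, $\mathbb E\min_j\|u_j\|^2\le d/N+4e^{-J^{3/4}}\le Cd/N$. Integrating over $y$ proves the claim. ∎

### C.4 Proof of Corollary 2.2

It suffices to argue along subsequences. If $L$ is bounded above, the expected number of candidates within $\epsilon n^{-1/4}$ of $\lambda^*$ is at most $e^L\epsilon^d$. Taking $\epsilon$ small gives $\mathbb E[\mathrm{Reg}]\ge cn^{-1/2}$, which is of larger order than $\gamma^{4/3}$.

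Otherwise, we may assume $L\to\infty$. Put $r_n=(\rho^2t^2+dw)/2$ and pass to a subsequence on which $t^2/r_n\to a_1$ and $w/r_n\to a_2$. Theorem 2.1 gives

$$
\mathrm{Reg}/r_n\to Q\big(\sqrt{a_1}H^{-1}b+\sqrt{a_2}\,G\big),\qquad G\sim\mathcal N(0,H^{-1}),
$$

in distribution. The limit has mean one. By Fatou's lemma, $\liminf\mathbb E[\mathrm{Reg}]/r_n\ge1$. Moreover,

$$
r_n=\frac{\rho^2t^2}2+\frac{ds\gamma^2}{2t}\ge\frac32\Big(\frac{ds\rho\gamma^2}2\Big)^{2/3},
$$

with equality at $t^3=ds\gamma^2/(2\rho^2)$. This proves the lower bound.

If $\log J/\log n\to\infty$, then $L\sim\log J$ and eventually $J\ge J_0$. After adding a constant to the loss, a smooth problem belongs to some $\mathcal P_A$. Theorem 2.3(ii) then bounds $\mathrm{Reg}/r_n$ in $L^2$, so the expectations converge. ∎

### C.5 Proof of Theorem 2.4

**Upper bound.** Write $\mathcal E_j=\mathcal E(h_j)$ and $\nu=\epsilon/5$. Fix $j\ne l$. Condition on the candidates, the index sets, the learners' random seeds and all observations outside $I_j\cap I_l$. The models $h_j$ and $h_l$ are then fixed.

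The summands of $W_{jl}$ are i.i.d. and bounded by $2B$ in absolute value. They have mean $\mathcal E_j-\mathcal E_l$ and second moment at most $2B(\mathcal E_j+\mathcal E_l)$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

$$
|W_{jl}-(\mathcal E_j-\mathcal E_l)|\le\nu(\mathcal E_j+\mathcal E_l)+\frac{4Bx}{\nu|I_j\cap I_l|}.
$$

Each overlap has size at least $\alpha N/2$, except with probability $e^{-\alpha N/8}$. Define

$$
\zeta=\max_{j,l}\big\{|W_{jl}-(\mathcal E_j-\mathcal E_l)|-\nu(\mathcal E_j+\mathcal E_l)\big\}_+\le4B .
$$

A union bound and integration over $x$ give

$$
\mathbb E\zeta\le\frac{CB\log J}{\nu\alpha N}+4B\min\{1,J^2e^{-\alpha N/8}\}\le\frac{C'B\log J}{\nu\alpha N}.
$$

Let $j^*$ minimize $\mathcal E_j$. Then

$$
(1-\nu)\mathcal E_{\tilde\jmath}-(1+\nu)\mathcal E_{j^*}-\zeta\le W_{\tilde\jmath j^*}\le\max_lW_{j^*l}\le2\nu\mathcal E_{j^*}+\zeta .
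$$

Rearrange, use $(1+3\nu)/(1-\nu)\le1+\epsilon$, and take expectations.

**Lower bound.** Let the features be independent variables $U$, uniform on $[1/3,2/3]$, and $S$, uniform on $\{-1,1\}$. For $0<a\le1/12$, the two candidates predict $q_1=U$ and $q_2=U+aS$. Under hypothesis $k\in\{1,2\}$, the label is Bernoulli with mean $q_k$. By Pinsker's inequality, the wrong candidate has excess log loss at least $2a^2$.

Given the index sets, the observations are independent. Their Kullback–Leibler divergences between the two hypotheses are as follows.

- On $I_1\cap I_2$, each observation contributes at most $Ca^2$.
- On $I_1\setminus I_2$, the law of $(q_1,Y)$ is the same under both hypotheses.
- On $I_2\setminus I_1$, the two conditional means of $Y$ given $q_2$ agree when $q_2\in[1/3+a,\,2/3-a]$. The remaining event has probability $6a$, and there they differ by $a$. Each observation contributes at most $Ca^3$.

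The total divergence is therefore at most $C(\alpha Na^2+Na^3)$. Take $a=c_4/\sqrt{\alpha N}$. Since $N\ge\alpha^{-3}$, the divergence is at most $1/2$ for a small universal $c_4$, and the total variation distance is at most $1/2$. Under one of the two hypotheses, any rule then errs with probability at least $1/4$. Its expected excess risk is at least $a^2/2=c_4^2/(2\alpha N)$. ∎
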